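# Weakest Stable Constraint Qualifications and a Smoothness Threshold in Multiobjective Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Stein and Volk (J Optim Theory Appl, 2023) identify weakest constraint qualifications for multiobjective problems with a fixed system of scalar constraints. For twice continuously differentiable matrix inequalities and equations, we characterize when the Kuhn–Tucker rule for $m$ objectives of class $C^{1,\alpha}$ holds for all nearby constraint systems. The characterization consists of a second-order condition on the abnormal multipliers and an inequality $\alpha>\alpha_m$, where $\alpha_m$ depends only on $m$ and the Jacobian of the active constraints. If this Jacobian has corank one and there is an abnormal multiplier of rank defect $\delta\geq1$, then $\alpha_m=1-2^{-\min\{m,\delta\}}$. Thus additional objectives can require additional smoothness, even under the Abadie condition. For higher corank we prove bounds on $\alpha_m$. For a single matrix inequality in $n$ variables whose active part has at least $n+2$ independent entries, the weakest stable constraint qualification is Robinson's.

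**Keywords** Weakest constraint qualification · Multiobjective Kuhn–Tucker condition · Nonlinear semidefinite optimization · Abnormal multiplier · Facial reduction

**Mathematics Subject Classification** 90C29 · 90C22 · 90C31 · 90C46

## 1 Introduction

This paper studies multiobjective semidefinite problems

$$\min f(x)\ \text{ s.t. }\ G_j(x)\preceq0,\ j=1,\dots,p,\quad h(x)=0. \qquad (MSP)$$

The objective $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The maps $G_j:\mathbb R^n\to\mathbb S^{s_j}$, with values in the symmetric matrices of order $s_j$, and $h:\mathbb R^n\to\mathbb R^q$ are twice continuously differentiable. We write the constraints as $c(x)\in K$, where $c=(G_1,\dots,G_p,h)$ and

$$K=\mathbb S^{s_1}_-\times\dots\times\mathbb S^{s_p}_-\times\{0\}\ \subseteq\ \mathbb Y=\mathbb S^{s_1}\times\dots\times\mathbb S^{s_p}\times\mathbb R^q .$$

The space $\mathbb Y$ carries the trace inner product, and $k=\dim\mathbb Y$. The polar cone $K^\circ$ consists of all $y=(Y_1,\dots,Y_p,\mu)$ with $Y_j\succeq0$. We write $e$ for the all-ones vector, $\Delta$ for the standard simplex in $\mathbb R^m$, and $\kappa$ for positive constants which may change between occurrences.

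For scalar constraints ($s_j=1$), Gould and Tolle [11] show that Guignard's condition is the weakest one under which all local minimizers are Kuhn–Tucker points. Haeser and Ramos [12] and Stein and Volk [20] find the corresponding conditions for $m$ objectives, and these depend on $m$. All of them involve the tangent cone and may be destroyed by arbitrarily small changes of the data. Robinson's condition [18] can be read off from the derivatives and survives such changes. We ask for the weakest constraint qualification which survives them.

Theorem 5.1 answers this question for all block sizes, all numbers of objectives and all classes $C^{1,\alpha}$, $0\leq\alpha\leq1$. The answer has two features which do not occur for scalar constraints.

First, it depends on the smoothness of the objectives, and the required smoothness depends on their number. Suppose that the active constraints have corank one, satisfy the second-order condition of Definition 3.2, and have an abnormal multiplier of rank defect $\delta\geq1$. Then the multiplier rule is stable exactly for

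$$\alpha>1-2^{-\min\{m,\delta\}}.$$

This is a new gap between single-objective and multiobjective optimization. Unlike the gap studied in [20], it occurs even when the tangent cone equals the linearization cone.

Second, for one matrix inequality with sufficiently many active entries, nothing weaker than Robinson's condition is stable, even for a single linear objective (Theorem 5.3).

Section 2 fixes the terminology and reviews earlier work. Section 3 introduces the second-order condition. Section 4 relates the smoothness of the objectives to the rate at which the Kuhn–Tucker system can be solved approximately. The main theorems follow in Sect. 5, and Sect. 6 lists what remains open.

## 2 Preliminaries

### 2.1 Multiplier Rules and Their Stability

All notions are local, so functions need only be defined near the point in question. A feasible point $x$ is *local weak Pareto optimal* if

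$$\max_i\,(f_i(z)-f_i(x))\geq0\quad\text{for all feasible } z \text{ near } x .$$

If the inequality is strict for $z\neq x$, then $x$ is local Pareto optimal. If the maximum is at least $\kappa\|z-x\|$, then $x$ is *strict local Pareto optimal of order one* (cf. [20, Sect. 2.1]). We call $x$ a *weak Kuhn–Tucker point* if

$$\nabla f(x)\lambda+Dc(x)^*y=0\quad\text{for some }\lambda\in\Delta,\ y\in K^\circ\text{ with }\langle y,c(x)\rangle=0 .$$

For $0<\alpha\leq1$, the class $C^{1,\alpha}$ consists of the functions with locally $\alpha$-Hölder continuous derivative, and $C^{1,0}=C^1$.

**Definition 2.1** The *rule* $R(m,\alpha)$ holds for $c$ at a feasible point $x$ if $x$ is a weak Kuhn–Tucker point for every $\mathbb R^m$-valued $f\in C^{1,\alpha}$ for which it is local weak Pareto optimal.

For scalar constraints, $R(m,0)$ is equivalent to the weak multiobjective Guignard constraint qualification [12, 20].

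**Definition 2.2** Let $\bar x$ be feasible. An *$\varepsilon$-neighbour* of $(c,\bar x)$ is a pair $(\tilde c,x)$ with $\tilde c\in C^2$, $\tilde c(x)\in K$ and

$$\|x-\bar x\|+\sum_{i=0}^2\|D^i\tilde c(x)-D^ic(\bar x)\|<\varepsilon .$$

The rule $R(m,\alpha)$ is *stable* at $\bar x$ if it holds for all $\varepsilon$-neighbours, for some $\varepsilon>0$.

This covers all $C^2$-small perturbations and all nearby feasible points. Our counterexamples will only add to $c$ a small polynomial of degree at most two, and will keep $x=\bar x$. Restricting to $C^\infty$-small perturbations of smooth data therefore leads to the same results.

### 2.2 Faces and Reduction

Let $W=(W_1,\dots,W_p)$ be a tuple of subspaces $W_j\subseteq\mathbb R^{s_j}$ of dimensions $w_j$. With respect to $W_j^\perp\oplus W_j$, write the elements of $\mathbb S^{s_j}$ as

$$\begin{pmatrix}A_j&B_j\\B_j^\top&C_j\end{pmatrix}.$$

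This yields an orthogonal decomposition $\mathbb Y=\mathbb A_W\oplus\mathbb B_W\oplus\mathbb C_W$, where the factor $\mathbb R^q$ is assigned to $\mathbb C_W$. The faces of $K$ are the sets $K\cap\mathbb A_W$. We put

$$b_W=\dim\mathbb B_W=\sum_jw_j(s_j-w_j),\qquad k_W=\dim\mathbb C_W=q+\sum_j\frac{w_j(w_j+1)}2 .$$

Let $I_W\in\mathbb A_W$ be the element whose blocks $A_j$ are identity matrices. For a linear map $J:\mathbb R^n\to\mathbb Y$, let $J_W$ be its $\mathbb C_W$-component. After blocks of order zero are dropped, $\mathbb C_W$ is a space of the same type as $\mathbb Y$, with cones $K\cap\mathbb C_W$ and $K^\circ\cap\mathbb C_W$. All notions defined for $J$ thus apply to $J_W$.

For a feasible point $x$, take $W_j=\ker G_j(x)$, and let $A_j,B_j,C_j$ be the blocks of $G_j$. Near $x$ we have $A_j\prec0$, and the *reduction* of $c$ at $x$ is

$$\hat c=\big((C_j-B_j^\top A_j^{-1}B_j)_j,\ h\big)\in\mathbb C_W .$$

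It satisfies $\hat c(x)=0$ and $D\hat c(x)=(Dc(x))_W$. For $y\in\mathbb C_W$,

$$\langle y,D^2\hat c(x)[v,v]\rangle=\langle y,D^2c(x)[v,v]\rangle+2\sum_j\big\langle Y_j,(DB_j(x)v)^\top(-A_j(x))^{-1}DB_j(x)v\big\rangle. \tag{1}$$

The Schur complement map is a submersion under which $K$ is locally the preimage of $K\cap\mathbb C_W$. Hence it preserves feasible points and weak Kuhn–Tucker points, also for neighbours of $(c,x)$ (cf. [7, Sect. 3.4.4]). Moreover, every perturbation of $\hat c$ is obtained by adding the same perturbation to the $\mathbb C_W$-component of $c$. Stability is therefore unaffected by reduction.

**From now on we assume $\bar x=0$ and $c(0)=0$.** For the original problem, $s_j$ is then the dimension of $\ker G_j(\bar x)$, and $k$ counts the active entries. We put

$$J=Dc(0),\qquad H_y(v)=\langle y,D^2c(0)[v,v]\rangle,\qquad M=\{y\in K^\circ\mid J^*y=0,\ \|y\|=1\}.$$

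The elements of $M$ are the *abnormal multipliers*, and Robinson's condition means $M=\emptyset$. The *corank* and the *rank defect* are

$$r=\dim\ker J^*,\qquad\delta=\max_{y\in M}\delta(y),\quad\text{where }\ \delta(y)=\sum_j\big(s_j-\max\{1,\operatorname{rank}Y_j\}\big).$$

For $M=\emptyset$ we set $\delta=0$.

### 2.3 Relations to Earlier Work

The use of the index of $H_y$ at abnormal points is due to Arutyunov [3] and to Agrachev and his coauthors (see [1, Chap. 20]). For $C^2$ objectives, the sufficiency of the index test in Lemma 3.1 is a statement of the kind obtained by Arutyunov and Karamzin [4], and we do not claim it as new. Our penalty argument follows this line of work. Its last step uses an idea from Gfrerer's second-order condition for metric subregularity [9].

Gfrerer and Mordukhovich [10] give sufficient conditions for error bounds which are uniform under perturbations. Hamada, Hayano and Teramoto [13] determine which classical constraint qualifications hold in generic four-parameter families of scalar constraints. Constant rank conditions for semidefinite problems are developed in [2], but constant rank is in general lost when the data change.

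For matrix constraints the cone $J^*K^\circ$ need not be closed. Pataki [17] characterizes this behaviour for linear systems, and its persistence under perturbations is studied in [8, 14]. The exponents $2^{-\nu}$ originate in Sturm's error bound for linear matrix inequalities [21]. Lemmas 4.2 and 4.3 adapt his proof and his extremal example, together with the observation that polyhedral reduction steps need not be counted (cf. [15]). To our knowledge, neither the characterization of stability for matrix constraints nor a smoothness threshold depending on $m$ has appeared before.

## 3 Second-Order Obstructions

### 3.1 Definitions and Basic Properties

**Definition 3.1** A pair $(W,y)$ with $y\in M\cap\mathbb C_W$ is a *curved pair* if $b_W>0$ and $\ker J_W\neq\{0\}$.

**Definition 3.2** An *$m$-obstruction* is a triple $(W,y,S)$, with $y\in M\cap\mathbb C_W$ and a linear subspace $S\subseteq\mathbb R^n$, such that

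(a) $JS\subseteq\mathbb A_W$, and $H_y\geq0$ on $S$,

(b) $\dim S\geq n-k_W-b_W-m+2$,

(c) $S\neq\{0\}$, or $(W,y)$ is a curved pair.

The second-order condition of this paper is the absence of $m$-obstructions. With enough variables it reduces to counting negative eigenvalues.

**Lemma 3.1** *If, for every $y\in M$, the restriction of $H_y$ to $\ker J$ has at least $m+r-1$ negative eigenvalues, then there is no $m$-obstruction. For $m\leq n-k+1$ the converse holds as well.*

*Proof* Note that $\dim\ker J=n-k+r$. For an obstruction $(W,y,S)$ we have

$$\dim(S\cap\ker J)\geq\dim S-\dim\mathbb A_W\geq n-k-m+2=\dim\ker J-(m+r-2).$$

So $H_y$ has at most $m+r-2$ negative eigenvalues on $\ker J$. Conversely, such a form is nonnegative on a subspace $S\subseteq\ker J$ with $\dim S\geq n-k-m+2$. If this number is positive, then $W_j=\mathbb R^{s_j}$ gives an obstruction. □

**Lemma 3.2**

*(a) For all $\tilde J$ near $J$ and all $W$, the map $\tilde J_W$ has corank at most $r$ and rank defect at most $\delta$. It has a curved pair only if $J$ has one.*

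*(b) If there is no $m$-obstruction and $\varepsilon$ is small, then for every $\varepsilon$-neighbour $(\tilde c,x)$ the reduction of $\tilde c$ at $x$ has no $m$-obstruction.*

*Proof* Definitions 3.1 and 3.2 make sense for any linear map and symmetric bilinear map in place of $Dc(0)$ and $D^2c(0)$. By compactness of spheres and Grassmannians, the data which admit a curved pair form a closed set, and so do the data which admit an obstruction.

For part a, the map $\tilde J_W^*$ is a restriction of $\tilde J^*$. Thus abnormal multipliers and curved pairs of $\tilde J_W$ are also those of $\tilde J$, and computing $\delta(y)$ in $\mathbb C_W$ does not increase it. The abnormal multipliers of $\tilde J$ approach $M$ as $\tilde J\to J$. Since the corank and $\delta(\cdot)$ are upper semicontinuous, part a follows.

For part b, let $\hat W_j=\ker\tilde G_j(x)$, and let $(W,y,\hat S)$ be an obstruction of the reduction, so that $W_j\subseteq\hat W_j$. With the blocks $B_j$ taken with respect to $\hat W$, put

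$$S=\{v\in\hat S\mid (DB_j(x)v)W_j=\{0\}\text{ for all }j\}.$$

We claim that $(W,y,S)$ is an obstruction for $(D\tilde c(x),D^2\tilde c(x))$. By closedness, this is impossible for small $\varepsilon$.

The sum in (1) vanishes on $S$, and Definition 3.2a follows. The number of added equations is $\sum_jw_j(s_j-\dim\hat W_j)$. This is exactly the increase of $b_W$ on passing from $\mathbb C_{\hat W}$ to $\mathbb Y$, which gives Definition 3.2b. Finally, either alternative of Definition 3.2c for the reduction implies that $(D\tilde c(x))_W$ has a nontrivial kernel. So for $b_W>0$ we have a curved pair, while $b_W=0$ forces $S=\hat S\neq\{0\}$. □

### 3.2 Obstructions Rule Out Stability

**Proposition 3.1** *Let $(W,y,S)$ be an $m$-obstruction. Then one can add to $c$ a polynomial of degree at most two, with arbitrarily small coefficients, such that for some linear $f:\mathbb R^n\to\mathbb R^m$ the origin is strict local Pareto optimal of order one but not a weak Kuhn–Tucker point. For $S=\{0\}$ the polynomial can be chosen affine.*

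*Proof* Put $S_1=S$ if $S\neq\{0\}$, and otherwise let $S_1$ be a line in $\ker J_W$. In both cases $J_WS_1=\{0\}$ and $\dim S_1-\dim S\leq b_W$.

*Step 1: the Jacobian.* Choose a unit vector $\tilde y\in\mathbb C_W$ near $y$ whose blocks are positive definite on the $W_j$. Since $J_W^*y=0$, the map $v\mapsto J_Wv-\langle\tilde y,J_Wv\rangle\tilde y$ is near $J_W$. It vanishes on $S_1$ and takes values in $\mathbb C_W\cap\tilde y^\perp$. Among the maps with these two properties, those of maximal rank are dense. Let $\tilde J_W$ be one of them near $J_W$. Its kernel $N$ has dimension $\max\{\dim S_1,n-k_W+1\}$.

Choose $S_2$ with $S_1\subseteq S_2\subseteq N$ and $\dim S_2=\max\{\dim S_1,n-k_W-m+2\}$. Then

$$\dim N-\dim S_2\leq m-1,\qquad\dim S_2-\dim S\leq b_W .$$

The $\mathbb B_W$-component of $J$ vanishes on $S$. By the second inequality, it can be approximated by a map $\tilde J_B$ with $\ker\tilde J_B\cap S_2=S$. Let $\tilde J$ consist of the $\mathbb A_W$-component of $J$ together with $\tilde J_B$ and $\tilde J_W$.

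*Step 2: the curvature.* For $\tau>0$ put

$$\tilde c(x)=c(x)-\tau I_W+(\tilde J-J)x+\eta\|x\|^2\tilde y,$$

where $\eta\geq0$ is such that $H_{\tilde y}+2\eta\|\cdot\|^2$ is positive definite on $S$. We can take $\eta$ arbitrarily small as $\tilde y\to y$, and $\eta=0$ if $S=\{0\}$. The reduction $\hat c$ of $\tilde c$ at the origin has the derivative $\tilde J_W$. By (1),

$$\hat H(v):=\langle\tilde y,D^2\hat c(0)[v,v]\rangle\geq H_{\tilde y}(v)+2\eta\|v\|^2+\frac\kappa\tau\|\tilde J_Bv\|^2,$$

with $\kappa$ independent of $\tau$. Within $S_2$ the last term vanishes only on $S$. By compactness of the unit sphere, $\hat H$ is positive definite on $S_2$ for all small $\tau$.

Let $v$ be a tangent direction of the perturbed feasible set at the origin. Then $\tilde J_Wv$ lies in $K\cap\mathbb C_W$ and is orthogonal to $\tilde y$, so $v\in N$. Since $\langle\tilde y,\hat c\rangle\leq0$ on the feasible set, also $\hat H(v)\leq0$. The tangent cone thus lies in $N$ and meets $S_2$ only in the origin.

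*Step 3: the objective.* Choose a linear map $P:\mathbb R^n\to\mathbb R^{m-1}$ with $\ker P\cap N=S_2$. No nonzero tangent direction lies in $\ker P$. Hence there is $\beta>0$ with $\|Px\|\geq\beta\|x\|$ for all feasible $x$ near the origin. With a unit vector $u\in S_2$, put

$$f(x)=(Px,-e^\top Px)+\frac{\beta}{4m}(u^\top x)\,e .$$

The entries of $(Px,-e^\top Px)$ sum to zero, so their maximum is at least $\|Px\|/(2m)$. Thus $\max_if_i(x)\geq\beta\|x\|/(4m)$ for all feasible $x$ near the origin. On the other hand, multiplying a Kuhn–Tucker equation $\nabla f(0)\lambda+\tilde J_W^*y'=0$ by $u$ would give $\beta/(4m)=0$. □

### 3.3 Penalization in the Absence of Obstructions

Let $\rho(x)=\operatorname{dist}(c(x),K)$. For $V\in\mathbb R^{n\times m}$ and $\Lambda,\sigma>0$, consider

$$\Phi(x)=\max_i\,(V^\top x)_i+\Lambda\|x\|^2+\sigma\rho(x). \tag{2}$$

**Lemma 3.3** *If there is no $m$-obstruction, then some $\eta>0$ has the following property. Whenever $\|V\|+\Lambda\leq\eta\sigma$, every local minimizer $x$ of $\Phi$ with $\|x\|\leq\eta$ and $\Phi(x)\leq0$ is feasible.*

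*Proof* Assume the contrary. After division by $\sigma$, we obtain $V_\ell\to0$, $\Lambda_\ell\to0$ and infeasible local minimizers $x^\ell\to0$ of the corresponding functions (2) with $\sigma=1$. Their values are nonpositive, so $\rho(x^\ell)=o(\|x^\ell\|)$.

Let $W_j^\ell$ be spanned by the eigenvectors of $G_j(x^\ell)$ with nonnegative eigenvalues, and let $\Pi_\ell$ be the orthogonal projection onto $\mathbb A_{W^\ell}^\perp$. For $z$ near $x^\ell$, the $\mathbb A_{W^\ell}$-component of $c(z)$ lies in $K$. Hence

$$\rho(z)\leq\theta_\ell(z):=\|\Pi_\ell c(z)\|,$$

with equality at $x^\ell$. So $x^\ell$ remains a local minimizer when $\rho$ is replaced by $\theta_\ell$, which is $C^2$ near $x^\ell$. The unit vector $y^\ell=\Pi_\ell c(x^\ell)/\rho(x^\ell)$ lies in $K^\circ\cap\mathbb C_{W^\ell}$, and first-order optimality yields

$$\|Dc(x^\ell)^*y^\ell\|=\|\nabla\theta_\ell(x^\ell)\|\leq\|V_\ell\|+2\Lambda_\ell\|x^\ell\|\to0. \tag{3}$$

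The subspace

$$S^\ell=\{v\mid\Pi_\ell Dc(x^\ell)v\in\mathbb Ry^\ell,\ V_\ell^\top v\in\mathbb Re\}$$

has codimension at most $(k_{W^\ell}+b_{W^\ell}-1)+(m-1)$. Along $v\in S^\ell$ the maximum term in (2) is affine, and the second derivative of $\theta_\ell$ at $x^\ell$ equals $\langle y^\ell,D^2c(x^\ell)[v,v]\rangle$. Therefore

$$\langle y^\ell,D^2c(x^\ell)[v,v]\rangle\geq-2\Lambda_\ell\|v\|^2\qquad(v\in S^\ell). \tag{4}$$

Along a subsequence all dimensions are constant, and $W^\ell$, $y^\ell$, $S^\ell$, $x^\ell/\|x^\ell\|$ converge to some $W$, $y$, $S$, $d$. By (3), we have $y\in M\cap\mathbb C_W$. For $v\in S^\ell$, (3) also gives

$$\|\Pi_\ell Dc(x^\ell)v\|=|\langle y^\ell,Dc(x^\ell)v\rangle|\leq o(1)\|v\| .$$

Together with (4), this shows that $(W,y,S)$ satisfies Definition 3.2a and b.

From $\Pi_\ell c(x^\ell)=o(\|x^\ell\|)$ and $c(0)=0$ we obtain $Jd\in\mathbb A_W$. If $b_W>0$, then $(W,y)$ is a curved pair, and we have an obstruction.

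If $b_W=0$, then for each $j$ either $Y_j=0$, or $G_j(x^\ell)\succeq0$ for all $\ell$. Furthermore, if $\mu_i\neq0$, then $h_i(x^\ell)$ has the sign of $\mu_i$ for large $\ell$. Thus $\langle y,c(x^\ell)\rangle\geq0$ for large $\ell$, and Taylor's formula gives $H_y(d)\geq0$. After replacing $S$ by $\mathbb Rd$ in the case $S=\{0\}$, we again have an obstruction. □

## 4 Approximate Multipliers and Critical Exponents

### 4.1 Smoothness and the Rate of Approximate Solvability

For $V\in\mathbb R^{n\times m}$, consider the Kuhn–Tucker system

$$V\lambda+J^*y=0,\qquad\lambda\in\Delta,\ y\in K^\circ, \tag{5}$$

and the function

$$\psi_{J,V}(t)=\min\{\|V\lambda+J^*y\|+t\|y\|\mid\lambda\in\Delta,\ y\in K^\circ\},\qquad t>0 .$$

All asymptotic statements refer to $t\searrow0$. System (5) is solvable if and only if $\psi_{J,V}(t)=O(t)$, since this estimate keeps the minimizers bounded. In the absence of obstructions, slower rates describe exactly which Jacobians occur at Pareto optimal points of less smooth objectives.

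**Proposition 4.1**

*(a) If $\psi_{J,V}(t)=O(t^\gamma)$ with $0<\gamma\leq1$, then for large $\kappa$ the origin is local Pareto optimal for the $C^{1,\gamma}$ function $f(x)=V^\top x+\kappa\|x\|^{1+\gamma}e$.*

*(b) Assume that there is no $m$-obstruction. Let the origin be local weak Pareto optimal for $f\in C^{1,\alpha}$, and let $V=\nabla f(0)$. Then $\psi_{J,V}(t)\to0$ and $\psi_{J,V}(t)=O(t^\alpha)$.*

*Proof* For part a, let $x\neq0$ be feasible and small, and let $(\lambda,y)$ attain $\psi_{J,V}(t)$ for $t=\|x\|$. From $\langle y,c(x)\rangle\leq0$ we get $\langle y,Jx\rangle\leq\kappa\|y\|t^2$. Hence

$$\max_i(V^\top x)_i\geq(V\lambda+J^*y)^\top x-\langle y,Jx\rangle\geq-\kappa\,t\,\psi_{J,V}(t),$$

and the assertion follows.

For part b, take $\eta$ from Lemma 3.3, a large $\Lambda$, and $\sigma=2\Lambda/\eta$. Let $x$ minimize $\Phi$ on a fixed small closed ball around the origin. Since $\Phi(x)\leq\Phi(0)=0$, we have $\|x\|\leq\|V\|/\Lambda$. So for all large $\Lambda$ the point $x$ is interior, and it is feasible by Lemma 3.3. Weak Pareto optimality of the origin now gives

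$$\Lambda\|x\|^2\leq-\max_i(V^\top x)_i\leq\|f(x)-f(0)-V^\top x\|. \tag{6}$$

The subgradients of $\operatorname{dist}(\cdot,K)$ lie in $K^\circ$ and have norm at most one. By the subdifferential sum and chain rules [19, Chap. 10], there are $\lambda\in\Delta$ and $y\in K^\circ$ with $\|y\|\leq\sigma$ and $V\lambda+2\Lambda x+Dc(x)^*y=0$. Thus

$$\|V\lambda+J^*y\|\leq\kappa\Lambda\|x\|,\qquad\|y\|\leq\kappa\Lambda, \tag{7}$$

with $\kappa$ independent of $\Lambda$.

As $\Lambda\to\infty$, we have $x\to0$, and (6) gives $\Lambda\|x\|\to0$. So the residual in (7) becomes arbitrarily small, which proves $\psi_{J,V}(t)\to0$.

For $\alpha>0$, the right-hand side of (6) is at most $\kappa_0\|x\|^{1+\alpha}$. Choose $\Lambda=\Lambda_0t^{\alpha-1}$ with $t\leq1$ and a large fixed $\Lambda_0>\kappa_0$. Then (6) forces $\|x\|\leq t$, and (7) yields $\psi_{J,V}(t)=O(t^\alpha)$. □

### 4.2 Definition of the Threshold

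Represent the subspaces $W_j$ by their orthogonal projectors. Then $\psi_{J_W,V}(t)$ is a semialgebraic function of $(J,W,V,t)$. For fixed $(J,W,V)$, it either vanishes for small $t$ or is asymptotic to $at^\gamma$ with $a>0$ and rational $\gamma$, by the Puiseux expansion of semialgebraic functions [6].

Only finitely many exponents $\gamma$ occur as $(J,W,V)$ varies. Indeed, each of these functions satisfies a nontrivial polynomial equation in $(t,\psi)$ whose degree is bounded independently of the parameters. Two monomials of this equation must have the same order in $t$, which leaves finitely many values for $\gamma$.

**Definition 4.1** A number $\gamma\in(0,1)$ is a *critical exponent* of $J$ if $\psi_{J_W,V}(t)\sim at^\gamma$ for some $W$, $V\in\mathbb R^{n\times m}$ and $a>0$. The *threshold* $\alpha_m$ is the largest number which is a critical exponent of linear maps arbitrarily close to $J$. If there is no such number, we put $\alpha_m=-\infty$.

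Thus $\alpha_m<1$. For given block sizes it depends only on $J$ and $m$. By finiteness, all critical exponents of all maps sufficiently close to $J$ are at most $\alpha_m$.

### 4.3 Upper Bounds

**Lemma 4.1** *If $J$ has no curved pair, then $J^*K^\circ$ is closed. In particular, $\psi_{J,V}(t)\to0$ implies that (5) is solvable.*

*Proof* For $M=\emptyset$ closedness is standard. If $J^{-1}(K)=\{0\}$, then the convex cone $J^*K^\circ$ is dense in $\mathbb R^n$ and hence equals $\mathbb R^n$.

In the remaining case, choose $y\in M$ and $d\neq0$ with $Jd\in K$, and let $W_j$ be the range of $Y_j$. From $\langle y,Jd\rangle=0$ we get $J_Wd=0$. As $(W,y)$ is not curved, $b_W=0$. The vector $y$ is interior to $K^\circ\cap\mathbb C_W$ relative to $\mathbb C_W$, and $J^*y=0$. So $J^*K^\circ$ contains the subspace $J^*\mathbb C_W=(\ker J_W)^\perp$.

If all blocks with $W_j=\{0\}$ have order one, then $J^*K^\circ$ is the sum of this subspace and finitely many rays, and is closed. Otherwise, replace one $W_j=\{0\}$ with $s_j\geq2$ by a line. The new tuple $W'$ has $b_{W'}>0$, so $J_{W'}$ is injective, and therefore $\dim\ker J_W\leq1$. A convex cone containing a linear hyperplane is closed.

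The last assertion follows from the compactness of $\Delta$. □

**Lemma 4.2** *If $\psi_{J,V}(t)\sim at^\gamma$ with $a>0$ and $0<\gamma<1$, then $\gamma\leq1-2^{-\nu}$ for $\nu=\min\{\delta,m+r-1\}$.*

*Proof* System (5) is unsolvable, and $M\neq\emptyset$ by Lemma 4.1. Put

$$\mathcal K_0=\mathbb R^m_+\times K^\circ,\qquad\mathcal F=\{(\lambda,y)\mid V\lambda+J^*y=0\}.$$

Then $\dim\mathcal F\leq m+r$, and all elements of $\mathcal F\cap\mathcal K_0$ have $\lambda=0$.

As long as $\mathcal F$ misses the relative interior of $\mathcal K_i$, separation provides $\zeta_i\in\mathcal F^\perp$ which is nonnegative, but not identically zero, on $\mathcal K_i$. Put $\mathcal K_{i+1}=\mathcal K_i\cap\zeta_i^\perp$. This process ends with the smallest face containing $\mathcal F\cap\mathcal K_0$, and on that face $\lambda=0$.

Regard the entries of $\lambda$ as blocks of order one. Each block of $\mathcal K_i$ consists of the positive semidefinite matrices with range in some subspace $U$. In $\mathcal K_{i+1}$, this subspace is replaced by the kernel $U'\subseteq U$ of the compression of $\zeta_i$ to $U$, which is positive semidefinite.

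Let $u=(\lambda,y)\in\mathcal K_0$ with $\|u\|\leq1$, and put $\varepsilon_i=\operatorname{dist}(u,\mathcal F)+\operatorname{dist}(u,\mathcal K_i)$. The projection $u'$ of $u$ onto $\mathcal K_i$ satisfies $\|u'\|\leq1$ and $\langle\zeta_i,u'\rangle\leq\kappa\varepsilon_i$. Hence its diagonal blocks on $U\cap U'^\perp$ are $O(\varepsilon_i)$. By semidefiniteness, its off-diagonal blocks between $U'$ and $U\cap U'^\perp$ are $O(\sqrt{\varepsilon_i})$. Deleting all these blocks gives a point of $\mathcal K_{i+1}$, so

$$\varepsilon_{i+1}\leq\kappa\sqrt{\varepsilon_i}.$$

In two cases we even have $\varepsilon_{i+1}\leq\kappa\varepsilon_i$.

*Case 1:* No block has $\{0\}\neq U'\neq U$. Then there are no off-diagonal blocks.

*Case 2:* $\mathcal F\cap\operatorname{span}\mathcal K_i=\mathcal F\cap\operatorname{span}\mathcal K_{i+1}$. The point $u'\in\operatorname{span}\mathcal K_i$ is within $\varepsilon_i$ of $\mathcal F$, hence within $\kappa\varepsilon_i$ of the intersection of these two subspaces. So its off-diagonal blocks are $O(\varepsilon_i)$.

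Every other step decreases both of the nonincreasing quantities

$$\sum_{j=1}^p\max\{1,\dim U_j\}\qquad\text{and}\qquad\dim(\mathcal F\cap\operatorname{span}\mathcal K_i).$$

Since the final face contains $\{0\}\times M$, the first decreases by at most $\delta$ in total, and the second by at most $m+r-1$. There are thus at most $\nu$ such steps. With $\beta=2^{-\nu}$, homogeneity gives

$$\|\lambda\|\leq\kappa\operatorname{dist}(u,\mathcal F)^\beta\|u\|^{1-\beta}\qquad\text{for all }u\in\mathcal K_0 .$$

A minimizer $u$ for $\psi_{J,V}(t)$ has $\lambda\in\Delta$, $\operatorname{dist}(u,\mathcal F)=O(t^\gamma)$ and $\|u\|=O(t^{\gamma-1})$. Therefore $1\leq\kappa t^{\gamma-(1-\beta)}$ for small $t$, and $\gamma\leq1-\beta$ follows. □

### 4.4 A Lower Bound

Let $y\in K^\circ$ have only nonzero blocks $Y_j$, and let $1\leq\nu\leq\delta(y)$. Orthonormal bases of the kernels of the $Y_j$ contain $\delta(y)$ vectors in total. Select $\nu$ of them, $z_1,\dots,z_\nu$. Let $a_i$ be a unit eigenvector, with positive eigenvalue, of the block to which $z_i$ belongs. Regarding each product as an element of $\mathbb Y$ in the respective block, we put

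$$P_i=z_iz_i^\top,\qquad Q_i=a_iz_i^\top+z_ia_i^\top,\qquad E_1=Q_1,\qquad E_i=P_{i-1}+Q_i\quad(2\leq i\leq\nu).$$

In $\xi_0y+\sum_{i=1}^\nu\xi_iE_i$, the entry at $(a_i,z_i)$ is $\xi_i$ and the entry at $(z_i,z_i)$ is $\xi_{i+1}$, where $\xi_{\nu+1}=0$. Descending induction thus shows

$$\xi_0y+\sum_{i=1}^\nu\xi_iE_i\in K^\circ\quad\Longrightarrow\quad\xi_1=\dots=\xi_\nu=0. \tag{8}$$

In the next lemma, each objective supplies one link of this chain.

**Lemma 4.3** *Let $\ker J^*=\operatorname{span}\{y,E_{m+1},\dots,E_\nu\}$, which means $\ker J^*=\mathbb Ry$ for $\nu\leq m$. Then there is $V\in\mathbb R^{n\times m}$ such that (5) is unsolvable and $\psi_{J,V}(t)=O(t^{1-2^{-\nu}})$.*

*Proof* Let the $i$-th column of $V$ be $-J^*(E_1+E_i)$ for $2\leq i\leq\min\{m,\nu\}$, and let all other columns be $-J^*E_1$. A multiplier solving (5) would lie in $E_1+\operatorname{span}\{y,E_2,\dots,E_\nu\}$, contradicting (8).

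For small $\varepsilon>0$, now put $\xi_i=\varepsilon^{2^{i-1}-1}$ for $1\leq i\leq\nu+1$. Then $\xi_1=1$ and $\xi_{i+1}=\varepsilon\xi_i^2$, so

$$\varepsilon^{-1}a_ia_i^\top+\xi_iQ_i+\xi_{i+1}P_i\succeq0\qquad(1\leq i\leq\nu).$$

Summation shows that, for a fixed large $\kappa$,

$$y_\varepsilon=\kappa\varepsilon^{-1}y+\sum_{i=1}^\nu\xi_iE_i+\xi_{\nu+1}P_\nu\in K^\circ .$$

Choose $\lambda\in\Delta$ with $\lambda_i=\xi_i$ for $2\leq i\leq\min\{m,\nu\}$. Then $V\lambda+J^*y_\varepsilon=\xi_{\nu+1}J^*P_\nu$. For $t=\varepsilon^{2^\nu}$, both this residual and $t\|y_\varepsilon\|$ are $O(\varepsilon^{2^\nu-1})=O(t^{1-2^{-\nu}})$. □

## 5 Weakest Stable Constraint Qualifications

### 5.1 The Characterization

Recall that $c\in C^2$ and that all quantities refer to the reduced system at $\bar x$.

**Theorem 5.1** *Let $m\in\mathbb N$ and $0\leq\alpha\leq1$. The rule $R(m,\alpha)$ is stable at $\bar x$ if and only if there is no $m$-obstruction and $\alpha>\alpha_m$.*

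*Proof* Assume both conditions. Let $(\tilde c,x)$ be an $\varepsilon$-neighbour with small $\varepsilon$, and let $x$ be local weak Pareto optimal for $f\in C^{1,\alpha}$. Put $\tilde J=D\tilde c(x)$, $W_j=\ker\tilde G_j(x)$ and $V=\nabla f(x)$. By Lemma 3.2b, Proposition 4.1b applies to the reduction at $x$. So $\psi_{\tilde J_W,V}(t)$ tends to zero and is $O(t^\alpha)$. If $x$ were not a weak Kuhn–Tucker point, this function would not be $O(t)$. Then $\tilde J$ would have a critical exponent $\gamma\geq\alpha>\alpha_m$, which is impossible for small $\varepsilon$.

Conversely, an obstruction excludes stability by Proposition 3.1. If $\alpha\leq\alpha_m$, choose $\tilde J$ arbitrarily close to $J$, and $W,V$ with $\psi_{\tilde J_W,V}(t)\sim at^{\alpha_m}$. For small $\tau>0$, the reduction of $c(x)-\tau I_W+(\tilde J-J)x$ at the origin has the derivative $\tilde J_W$. By Proposition 4.1a, the origin is local Pareto optimal for some $f\in C^{1,\alpha_m}\subseteq C^{1,\alpha}$ with $\nabla f(0)=V$. It is not a weak Kuhn–Tucker point, because $\alpha_m<1$. □

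**Theorem 5.2** *The threshold has the following properties.*

*(a) If there is no curved pair, in particular if $\delta=0$, then $\alpha_m=-\infty$.*

*(b) In all cases $\alpha_m\leq1-2^{-\min\{\delta,\,m+r-1\}}$.*

*(c) If $\delta\geq1$ and $k\leq n+1$, then $\alpha_m\geq1-2^{-\min\{\delta,\,m\}}$.*

*(d) If there is a curved pair but no $m$-obstruction, then $\alpha_m\geq1/2$.*

*Proof* For $\delta=0$, all blocks of order at least two of all $y\in M$ are positive definite, so no curved pair exists. Parts a and b follow by applying Lemmas 4.1 and 4.2 to the maps $\tilde J_W$ from Lemma 3.2a.

For part c, take $y\in M$ with $\delta(y)=\delta$, and replace its zero blocks by small positive semidefinite matrices of rank one. The resulting $\tilde y$ still has rank defect $\delta$. Composing $J$ with the projection onto $\tilde y^\perp$ changes it only slightly. Since $k-1\leq n$, a further small change gives a map $\tilde J$ with range $\tilde y^\perp$. By Lemma 4.3 with $\nu=\min\{\delta,m\}$, this map has a critical exponent of at least $1-2^{-\nu}$. One of the finitely many possible exponents recurs as $\tilde J\to J$.

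For part d, let $(W,y)$ be a curved pair. Since $(W,y,\{0\})$ is no obstruction, $k_W+b_W\leq n$. Enlarge some $W_j$ with $0<w_j<s_j$ by one dimension. The new tuple $W'$ satisfies

$$k_{W'}=k_W+w_j+1\leq k_W+b_W+1\leq n+1,$$

and $y$ is an abnormal multiplier of $J_{W'}$ with positive rank defect. Now apply part c to $J_{W'}$, keeping the other components of $J$ fixed. □

Since $r=1$ implies $k\leq n+1$, the two theorems give the following explicit conditions.

**Corollary 5.1** *The weakest condition under which $R(m,\alpha)$ is stable at $\bar x$ is as follows.*

*(a) For $\alpha=1$, it is the absence of $m$-obstructions. By Proposition 3.1, the condition is the same if only $C^\infty$ or only linear objectives are admitted.*

*(b) For $0\leq\alpha\leq1/2$, it is the absence of $m$-obstructions and of curved pairs.*

*(c) Let $\delta\geq1$, and assume either $r=1$, or $k\leq n+1$ and $m\geq\delta$. Then it is the absence of $m$-obstructions together with*

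$$\alpha>1-2^{-\min\{m,\delta\}}.$$

For scalar constraints we always have $\delta=0$, and the smoothness of the objectives plays no role.

### 5.2 A Gap Under the Abadie Condition

**Example 5.1** Let $s\geq2$ and $y=e_1e_1^\top\in\mathbb S^s$. In the variables $x=(Z,u)\in y^\perp\times\mathbb R^N$, consider

$$G(Z,u)=Z-\|u\|^2y\preceq0$$

at the origin. The linearization cone $\{(Z,u)\mid Z\preceq0\}$ lies in the feasible set, so it equals the tangent cone. We have $M=\{y\}$, $r=1$ and $\delta=s-1$, and $H_y$ is negative definite on $\ker J=\{0\}\times\mathbb R^N$. For $m\leq\min\{N,s-1\}$, Lemma 3.1 and Corollary 5.1c show that $R(m,\alpha)$ is stable exactly for

$$\alpha>1-2^{-m}.$$

For all other $\alpha$ the rule already fails for the unperturbed constraint, by Lemma 4.3 and Proposition 4.1a. So a single constraint has the thresholds $1/2,\ 3/4,\ 7/8,\dots$ for one, two, three and more objectives. For $s=3$, a pair of objectives without multipliers is

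$$f_1(x)=-2Z_{12}+\kappa\|x\|^{7/4},\qquad f_2(x)=f_1(x)-Z_{22}-2Z_{13},$$

with large $\kappa$.

**Remark 5.1** The term $m+r-1$ in Theorem 5.2b cannot be lowered for any $m,r\geq1$. Take $s=m+r$ and $\nu=s-1$, and let $Z$ in Example 5.1 range over $\{y,E_{m+1},\dots,E_\nu\}^\perp$. By (8), the corank is $r$ and $M=\{y\}$. Lemma 4.3 and Theorem 5.2b give $\alpha_m=1-2^{-(m+r-1)}$.

### 5.3 Relations to Robinson's Constraint Qualification

Under Robinson's condition all rules $R(m,\alpha)$ are stable. For scalar constraints the converse fails however many constraints are active. For instance, more than $n$ active inequalities, any $n$ of which have linearly independent gradients, admit no obstruction, whether or not $M$ is empty. A matrix inequality behaves differently.

Put $T(w)=w(w+1)/2$. We use the following rank theorem. Let an affine subspace of $\mathbb S^s$ meet $\mathbb S^s_+$ in a nonempty bounded set, and let $w\geq1$. Then this set contains a matrix of rank at most $w$ if the codimension of the subspace is less than $T(w+1)$ [16], or if it equals $T(w+1)$ and $s\geq w+2$ [5].

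**Theorem 5.3** *Let $p=1$ and $s=s_1\geq2$. Let $Dh(\bar x)$ have rank $q<n$, and let Robinson's condition fail at $\bar x$.*

*(a) If $k\geq n+2$, then no rule $R(m,\alpha)$ is stable. Affine perturbations and one linear objective suffice to violate it.*

*(b) If $\alpha\leq1/2$ or $m\geq n-k+3$, then $R(m,\alpha)$ is stable if and only if $r=1$, the abnormal multiplier $y$ has a positive definite matrix block, and $H_y$ has at least $\min\{m,\dim\ker J\}$ negative eigenvalues on $\ker J$.*

*Proof* As $Dh(\bar x)$ is surjective, an element of $\ker J^*$ is determined by its matrix block.

For part a, put $n'=n-q$, so that $1\leq n'\leq T(s)-2$. Up to scaling, the matrix blocks of the abnormal multipliers are the positive semidefinite solutions of

$$\operatorname{tr}Y=1,\qquad\langle Y,DG_1(\bar x)v\rangle=0\quad\text{for all }v\in\ker Dh(\bar x).$$

These equations define an affine subspace of codimension at most $n'+1$. Let $w$ be the largest integer with $T(w)\leq n'$. Then $1\leq w\leq s-1$ and $n'+1\leq T(w+1)$, with strict inequality for $w=s-1$. The rank theorem provides $y\in M$ whose block has its range in a subspace $W$ of dimension $w$.

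The range of $J_W$ is orthogonal to $y$, and $k_W=q+T(w)\leq n$. Hence $(W,y)$ is a curved pair. Moreover, the number $T(w)+w(s-w)$ equals $T(s)-1$ for $w=s-1$, and it is at least $T(w)+2w\geq T(w+1)$ otherwise. In both cases it is at least $n'+1$, so $k_W+b_W\geq n+1$. Thus $(W,y,\{0\})$ is an $m$-obstruction for every $m$, and Proposition 3.1 applies.

For part b, both sides of the equivalence are false if $k\geq n+2$, so let $k\leq n+1$. Suppose first that some $y\in M$ has a singular block, and choose a hyperplane $W$ containing its range. Then $k_W=k-s<n$ and $k_W+b_W=k-1$. So $(W,y)$ is a curved pair, and $(W,y,\{0\})$ is an obstruction for $m\geq n-k+3$. By Theorem 5.1 and Corollary 5.1b, the rule is not stable.

Otherwise, all abnormal multipliers have positive definite blocks. Then $r=1$, since moving from $y$ along an independent direction of $\ker J^*$, or its negative, would produce a singular positive semidefinite block. There is no curved pair, and $W=\mathbb R^s$ is the only candidate for an obstruction. Since $\dim\ker J=n-k+1$, an obstruction is a nonzero subspace of $\ker J$, of codimension at most $m-1$, on which $H_y\geq0$. Its absence is the stated eigenvalue condition. □

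## 6 Final Remarks

Theorem 5.1 holds for every corank, but we have not found a closed formula for $\alpha_m$ in all cases. For $r\geq2$ and $m<\delta$, and for systems with $k>n+1$ which have a curved pair, Theorem 5.2 in general provides only bounds. It would be interesting to know which rational numbers occur as thresholds.

The proofs use the facial structure of the semidefinite cone through the curvature term (1) and the square root in Lemma 4.2. For power cones and the exponential cone both change, and the corresponding thresholds remain open.
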